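# Zeros of the Error Characteristic Function and Volatility Estimation under an Arbitrary Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

With symmetric errors, local likelihood estimation of a volatility function adapts to a smooth unknown mean. We determine what is possible when the mean is only measurable. The model is an ergodic autoregression whose log-volatility is $\beta$-Hölder and bounded below, and whose errors have a known, uniformly continuous density with finite variance. Suppose that the characteristic function of the errors is smooth near its real zeros and that these have finite multiplicities, the smallest being $r$. Then the optimal rate, at almost every point where the stationary density is positive, is $n^{-\beta/(2r\beta+1)}$. If there is no zero, as for normal and Student errors, convergence can be arbitrarily slow. For $\beta=2$ and finite Fisher information we find the exact minimax constant for one-sided error probabilities. Only the part of the information carried by the frequencies of the zeros survives, and for some densities this is all of it. When the first zeros are simple, ratios of volatilities can be estimated without knowing the density. The lower bounds use unbounded means.

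KEY WORDS: Adaptiveness, characteristic function, conditional variance, minimax rate, spectral synthesis

## 1 Introduction

An estimator of a conditional variance has to cope with an unknown conditional mean. Fan and Yao (1998) show that a twice differentiable mean has no first-order effect on their residual-based estimator. Avramidis (2002) uses a known error density in a local likelihood and obtains a smaller asymptotic variance. He proves that this gain survives the estimation of a smooth mean when the density is symmetric, and he proposes his results as a benchmark for the case of an unknown density. Adaptation to the error law in smooth regression is studied by Linton and Xiao (2007) and by Young, Shah and Samworth (2026).

Later work has lowered the smoothness required of the mean. For an $\alpha$-Hölder mean, Wang *et al* (2008) and Shen *et al* (2020) give minimax rates under fixed and random design. Their lower bounds use Gaussian errors, and their exponents tend to zero with $\alpha$. Aronow and Lopatto (2026) treat a constant variance under rough multivariate designs. The higher-order orthogonal equations of Mackey, Syrgkanis and Zadik (2018) and of Bonhomme, Jochmans and Weidner (2026) tolerate slowly converging nuisance estimates, but still require a polynomial rate. With neither smoothness nor a known error law, no rate can be guaranteed for the residual variance (Devroye *et al*, 2003).

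In this work we ask what knowledge of the error density achieves when no regularity at all is imposed on the mean. The answer depends on the real zeros of the characteristic function $\varphi$ of the errors. A simple zero gives the usual nonparametric rate for every measurable mean. Multiple zeros give a discrete family of slower rates, which cannot be improved. Without zeros there is no rate. For twice smooth volatility we also identify the exact information. This yields a necessary and sufficient condition for adaptiveness to an arbitrary mean.

Several ingredients have a history. Spectral zeros are used to find the width of a blur in image processing (Cannon, 1976). Through Wiener's theorem they decide the bounded completeness of a location family (Mattner, 1993), and estimating equations that annihilate a nuisance parameter are the subject of Bonhomme (2012). Butucea and Matias (2005) estimate a noise level in deconvolution when $\varphi$ has no zeros. Our lower bounds use random means as in Wang *et al* (2008), a stagewise construction of the kind found in Györfi *et al* (2002), and the Beurling–Pollard argument of spectral synthesis (Kahane, 1970). To our knowledge, the classification of rates and the information formula are new.

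Section 2 describes the model and the estimator. Sections 3 and 4 treat known and unknown error densities, and section 5 contains examples. The conditions and the proofs are collected in the Appendix.

## 2 The model and the local characteristic function

We observe $Y_0,\dots,Y_n$, where

$$Y_t=m(Y_{t-1})+\sigma(Y_{t-1})\varepsilon_t,\qquad s=\log\sigma. \tag{1}$$

The errors are i.i.d. with density $f$, mean zero and variance one, and are independent of $Y_0$. Let $\varphi(\xi)=Ee^{i\xi\varepsilon_t}$ and $Z=\{\xi\in\mathbb R:\varphi(\xi)=0\}$. Write $r$ for the smallest multiplicity of a point of $Z$, with $r=\infty$ if $Z$ is empty. For $\xi\in Z$,

$$E\big[e^{i\xi Y_t/\sigma(Y_{t-1})}\mid Y_0,\dots,Y_{t-1}\big]=e^{i\xi m(Y_{t-1})/\sigma(Y_{t-1})}\varphi(\xi)=0. \tag{2}$$

This equation is exact whatever $m$ may be, and we fit it locally.

Fix a point $y$, a kernel $K$ and a bandwidth $h$, and put $v_t=(Y_{t-1}-y)/h$. Let $\ell$ be the largest integer below $\beta$. For $\theta\in\mathbb R^{\ell+1}$ write $\theta(v)=\sum_{j=0}^\ell\theta_jv^j$. Define the vector $U(\theta)$ by

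$$U_j(\theta)=\frac1{nh}\sum_{t=1}^nK(v_t)\,v_t^j\exp\{iY_te^{-\theta(v_t)}\},\qquad j=0,\dots,r\ell. \tag{3}$$

Put $\hat p=(nh)^{-1}\sum K(v_t)$, $W_t=K(v_t)/(nh\hat p)$, $\mu_2=\int v^2K$ and $\nu_0=\int K^2$.

The estimator has two steps. First, let $(\bar m,\bar s)$ minimize, to within $1/n$, the Kolmogorov distance between the $W_t$-weighted empirical law of the $Y_t$ and the law of $\bar m+e^{\bar s}\varepsilon_1$. Second, fix a zero $\xi_*>0$ of multiplicity $r$. Let $\tilde\theta$ minimize $|U(\theta)|$ over the points of the lattice $h^\beta\mathbb Z^{\ell+1}$ that satisfy

$$|\theta_0-\bar s+\log\xi_*|\le D_0/2,\qquad |\theta_j|\le h^{1/2}\quad(j\ge1).$$

The constant $D_0$ is given in lemma 2 and depends only on $f,\xi_*,K$ and $\beta$. We set $\tilde s=\tilde\theta_0+\log\xi_*$. A lattice is used because a wild mean can make $U$ oscillate arbitrarily fast in $\theta$.

## 3 Asymptotic properties when the error density is known

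Our first theorem gives the optimal rate.

**Theorem 1** *Suppose that conditions C1, C2 and C4 in the Appendix hold.*

*(a) Let $r<\infty$ and $h=n^{-1/(2r\beta+1)}$. Let $m$ be any measurable function, let $s$ be $\beta$-Hölder and bounded below, and let the chain be ergodic. Then, at almost every $y$ where the stationary density is positive,*

$$\tilde s-s(y)=O_P\big(n^{-\beta/(2r\beta+1)}\big).$$

*(b) Let $a_n>0$ satisfy $a_n=o(n^{-\beta/(2r\beta+1)})$ if $r<\infty$, and only $a_n\to0$ if $r=\infty$. There is a bounded interval $\mathcal E$ with the following property. For any jointly measurable estimators $\hat s_n(y)$, there are a measurable $m$ and a $\beta$-Hölder $s$, both zero outside $\mathcal E$ and not depending on $n$, such that*

$$\limsup_{n\to\infty}\frac1{|\mathcal E|}\int_{\mathcal E}P\{|\hat s_n(y)-s(y)|\ge a_n\}\,dy\ge\frac16 .$$

*This chain is uniformly ergodic and its stationary density is positive on $\mathcal E$. If $r=\infty$ and $E|\varepsilon_1|^3<\infty$, then $m$ can be taken square integrable.*

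Applying (b) to a slightly larger sequence shows that no estimator has error $O_P(a_n)$ under the assumptions of (a).

We turn to efficiency, and take $\beta=2$ from now on. The score for $s$ and its Fisher information are

$$g(x)=-1-xf'(x)/f(x),\qquad I=Eg^2(\varepsilon_1).$$

With the mean known, the local likelihood estimator of $s(y)$ has bias $h^2\mu_2s''(y)/2$ and variance $\nu_0/(nhpI)$, where $p$ is the stationary density at $y$ (Avramidis, 2002).

Let $V$ be the closed span in $L^2(f)$ of the functions $\cos\xi x$ and $\sin\xi x$ with $\xi\in Z$. Let $g_V$ be the projection of $g$ on $V$, and define

$$J=Eg_V^2(\varepsilon_1). \tag{4}$$

Integration by parts gives $E\,g(\varepsilon_1)e^{i\xi\varepsilon_1}=\xi\varphi'(\xi)$. Hence $J>0$ if and only if $\varphi$ has a simple zero. In that case $1/J$ is the infimum of $E\psi^2(\varepsilon_1)$ over the finite sums

$$\psi(x)=\operatorname{Re}\sum_jc_je^{i\xi_jx},\qquad 0<\xi_j\in Z,\qquad \operatorname{Re}\sum_jc_j\xi_j\varphi'(\xi_j)=1. \tag{5}$$

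Given such a $\psi$, compute $\tilde s$ from a simple zero and take one scoring step:

$$\hat s=\tilde s+\sum_{t=1}^nW_t\,\psi\big(Y_te^{-\tilde s-\tilde\theta_1v_t}-\bar me^{-\tilde s}\big). \tag{6}$$

The next results allow $m$ and $s$ to vary with $n$. We call such a sequence of models *admissible* at $y$ if it satisfies C5. Let $R_t$ be the remainder of the linear approximation of $s$ at $Y_{t-1}$, and put $b_n=\sum W_tR_t$.

**Theorem 2** *Suppose that C1, C3 and C4 hold, that $J>0$, and that $h$ is a constant multiple of $n^{-1/5}$. Along every admissible sequence,*

$$\sqrt{nh}\,\{\hat s-s(y)-b_n\}\xrightarrow{D}N\big(0,\ \nu_0E\psi^2(\varepsilon_1)/p\big).$$

*If $s$ is fixed and twice differentiable at $y$, then $b_n=h^2\mu_2s''(y)/2+o_P(h^2)$.*

The bias is therefore that of local likelihood, and the variance can be brought arbitrarily close to $\nu_0/(nhpJ)$.

To show that $J$ cannot be improved we use the one-sided criterion of Huber (1968), for which two-point bounds can be exact (compare Donoho, 1994). The smoothness class is that of Fan (1993). Fix $0<\gamma<1/2$, let $z$ be the upper $\gamma$-quantile of $N(0,1)$, and put

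$$\mathcal R_n(\hat s,\kappa)=\max\big[P\{\hat s-s(y)\ge\kappa n^{-2/5}\},\ P\{\hat s-s(y)\le-\kappa n^{-2/5}\}\big].$$

**Theorem 3** *Suppose that C1 and C3 hold. Fix the constants $B,L$ and $p$ of C5, with $p<e^B\sup f$, and let*

$$\kappa_*=L^{1/5}\Big(\frac{15z^2}{16\,pJ}\Big)^{2/5},$$

*with $\kappa_*=\infty$ if $J=0$.*

*(a) If $\kappa>\kappa_*$, an estimator (6) with the Epanechnikov kernel satisfies $\limsup\mathcal R_n(\hat s,\kappa)\le\gamma$ along every admissible sequence.*

*(b) If $0<\kappa<\kappa_*$, every estimator satisfies $\liminf\mathcal R_n(\hat s,\kappa)>\gamma$ along some admissible sequence.*

Condition C2 is not needed here, so $Z$ may be any zero set. The bias and variance of local likelihood with a known mean lead to the same constant with $I$ in place of $J$. This gives the following.

**Corollary 1** *Under the conditions of theorem 3, the known-mean constant can be approached without any smoothness of the mean if and only if $g\in V$.*

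The upper bounds use the mean only through the quantity $\Gamma_n$ of lemma 1. They therefore extend to a mean $m_t$ that depends on the whole past. It suffices to replace $Y_t$ in the responses by $Y_t-\hat m_t$, where the forecast $\hat m_t$ is based on the past, and to replace C5(ii) by

$$(nh)^{-1}\sum 1\{|v_t|\le1\}\min(1,|m_t-\hat m_t|)\xrightarrow{P}0.$$

No rate is required of the forecast.

## 4 Asymptotic properties when the error density is unknown

By (2), the zeros of the conditional characteristic function at $y$ are the points $\xi/\sigma(y)$, $\xi\in Z$. Their movement with $y$ reveals ratios of volatilities, even when $f$ is unknown.

Suppose that the $k$ smallest positive zeros $\xi_1<\dots<\xi_k$ are simple. Let $J_k$ be the squared norm of the projection of $g$ on the corresponding sines and cosines. Use (3) with $r=\ell=1$, and proceed as follows at $y$.

1. Call $\omega\in\{h,2h,\dots\}$ small if $|U_0(-\log\omega,0)|\le h^{1/2}$. Let $\tilde\omega_1$ be the first small point, and let $\tilde\omega_{j+1}$ be the first small point beyond $\tilde\omega_j+h^{1/4}$.
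2. Let $\tilde\theta^j$ minimize $|U|$ over the points of $h^2\mathbb Z^2$ with $|\theta_0+\log\tilde\omega_j|\le h^{1/4}$ and $|\theta_1|\le h^{1/2}$.
3. Put $\hat d_j=h^{-1}U_0(\tilde\theta^j_0-h,\tilde\theta^j_1)$, and form the complex number $\hat a_j(y)=\tilde\theta^j_0+U_0(\tilde\theta^j)/\hat d_j$.
4. Choose complex weights $\hat w_j$ with $\operatorname{Re}\sum\hat w_j=1$ to minimize
$$\sum_tW_t\Big[\operatorname{Re}\sum_j\hat w_j\exp(iY_te^{-\tilde\theta_0^j})/\hat d_j\Big]^2 .$$

Repeat steps 1 to 3 at a second point $y'$, and set $\hat\Delta=\operatorname{Re}\sum_j\hat w_j\{\hat a_j(y')-\hat a_j(y)\}$. If a step is undefined, put $\hat\Delta=0$. The procedure uses neither $f$ nor $m$.

**Theorem 4** *Suppose that C1, C3 and C4 hold, that $\xi_1,\dots,\xi_k$ are simple, and that $h$ is a constant multiple of $n^{-1/5}$. Let a fixed model be admissible at $y$ and at $y'\ne y$, and let primes denote quantities at $y'$. Then*

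$$\sqrt{nh}\Big\{\hat\Delta-\log\frac{\sigma(y')}{\sigma(y)}-(b_n'-b_n)\Big\}\xrightarrow{D}N\Big(0,\ \frac{\nu_0}{J_k}\Big(\frac1p+\frac1{p'}\Big)\Big).$$

This is the limit law obtained from (6) with $f$ known and the best $\psi$ based on the same zeros. If the zeros are all simple, $J_k$ increases to $J$ as they are exhausted.

## 5 Examples

All laws below are understood to be standardized.

**Example 1** Scale mixtures of normals have $\varphi>0$. They include the normal, Student, Laplace and logistic laws. For these laws no rate can be guaranteed without a condition on the mean, although they are symmetric.

**Example 2** Add an independent variable with values $\pm a$ and equal probabilities to a normal or Student variable. This multiplies $\varphi$ by a cosine, so $r=1$. The usual rate is restored for every $a>0$, although $J$ may be very small.

**Example 3** A sum of $r\ge2$ independent uniform variables with the same range has only zeros of multiplicity $r$. Every exponent in theorem 1 therefore occurs.

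| Error law | $r$ | Optimal rate, $\beta=2$ |
|---|---|---|
| Biweight; two-point mixture of example 2 | 1 | $n^{-2/5}$ |
| Triangular | 2 | $n^{-2/9}$ |
| Sum of three uniforms | 3 | $n^{-2/13}$ |
| Normal, Student, Laplace, logistic | $\infty$ | arbitrarily slow |

Table 1: Rates under an arbitrary measurable mean

Finally, the condition of corollary 1 is not empty.

**Proposition 1** *If $f$ is a rescaling of the density proportional to $(1-x^2)_+^a$, where $1<a<3$, then $J=I$.*

For biweight errors, where $a=2$, an arbitrary mean thus leaves the minimax constant at its known-mean value.

## Appendix

### Regularity conditions

The letters $C$ and $c$ denote positive constants whose values may change.

**C1** The density $f$ is uniformly continuous, with mean zero and variance one.

**C2** The function $\varphi$ is infinitely differentiable near each real zero, and each such zero has finite multiplicity.

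**C3** The density $f$ is absolutely continuous and $I<\infty$.

**C4** The kernel $K$ is a continuous symmetric density supported on $[-1,1]$.

**C5** There are constants $B,L,p>0$ and $m_0$ such that:

(i) $s\ge-B$, and $|s(x)-T(x-y)|\le L|x-y|^\beta$ on a fixed neighborhood of $y$, for a polynomial $T$ of degree at most $\ell$ with coefficients bounded by $B$;

(ii) $h^{-1}\int_{|x-y|\le h}\min(1,|m(x)-m_0|)\,dx\to0$ for all bandwidths of the order under consideration;

(iii) $n^{-1}\sum_{t=1}^nq_t(y)\xrightarrow{P}p$, where $q_t$ is the conditional density of $Y_t$ given the past.

**Remarks** Under C1, $f$ is bounded and $\varphi$ is twice continuously differentiable. Condition C2 holds if the errors have an exponential moment, and is vacuous if $Z$ is empty. For a fixed measurable $m$, C5(ii) holds with $m_0=m(y)$ at almost every $y$, by Lebesgue's differentiation theorem applied to $\arctan m$. For a fixed ergodic chain, C5(iii) follows from the ergodic theorem wherever the stationary density is positive. No mixing rate is needed. In the lower bounds $Y_0$ has a fixed bounded density.

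### Proof of theorem 1(a)

By the remarks, it is enough to work under C5, with $h$ a constant multiple of $n^{-1/(2r\beta+1)}$. Then $(nh)^{-1/2}\asymp h^{r\beta}$. Let $\bar U(\theta)$ be obtained from (3) by replacing each summand with its conditional mean given the past.

**Lemma 1** *For $H$ continuous on $[-1,1]$ and zero outside, $(nh)^{-1}\sum H(v_t)\xrightarrow{P}p\int H$. Further,*

$$\Gamma_n=\frac1{nh}\sum1\{|v_t|\le1\}\min(1,|m(Y_{t-1})-m_0|)\xrightarrow{P}0,$$

*and $\sup_\theta E|U(\theta)-\bar U(\theta)|^k\le C_k(nh)^{-k/2}$ for $k\ge2$. Finally, $\bar m-m_0$ and $\bar s-s(y)$ tend to zero in probability.*

**Proof.** The densities $q_t$ are uniformly bounded and equicontinuous. The conditional mean of $H(v_{t+1})$ given $Y_0,\dots,Y_{t-1}$ is therefore $hq_t(y)\int H+o(h)$, uniformly. The martingale remainder has variance $O(nh)$, so the first claim follows from C5(iii). Boundedness of $q_t$ and C5(ii) give $E\Gamma_n\to0$.

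The number of $t$ with $|v_t|\le1$ is stochastically at most one plus a binomial $(n,Ch)$ variable. Burkholder's inequality then gives the moment bound.

The same martingale argument, together with $\Gamma_n\to0$, shows that the weighted empirical distribution function approaches that of $m_0+\sigma(y)\varepsilon_1$ at each point. By monotonicity it does so uniformly. The convergence of types theorem gives the last claim. ∎

For a zero $\xi>0$ define $\theta^*$ by $\theta^*(v)=T(hv)-\log\xi$. Put

$$R_t=s(Y_{t-1})-T(hv_t),\qquad \Delta_t=\theta^*(v_t)-\theta(v_t)+R_t,\qquad D=\max_{|v|\le1}|\theta(v)-\theta^*(v)|.$$

Then

$$\bar U_j(\theta)=\frac1{nh}\sum K(v_t)v_t^j\exp\{im(Y_{t-1})e^{-\theta(v_t)}\}\,\varphi(\xi e^{\Delta_t}). \tag{7}$$

**Lemma 2** *Suppose that $\varphi(\xi e^\Delta)=d\Delta^r(1+o(1))$ as $\Delta\to0$, with $d\ne0$. There is $D_0>0$, depending only on $\varphi,\xi,K$ and $\beta$, with the following property. Let $\tilde\theta$ minimize $|U|$ over a possibly random subset of $h^\beta\mathbb Z^{\ell+1}$. Suppose that, with probability tending to one, this subset contains the lattice point nearest to $\theta^*$ and lies in $\{D\le D_0,\ |\theta_j|\le h^{1/2}\text{ for }j\ge1\}$. Then $\tilde\theta-\theta^*=O_P(h^\beta)$.*

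**Proof.** Put $\bar D=D+Lh^\beta$, which bounds $|\Delta_t|$ when $|v_t|\le1$. The phase factor in (7) differs from $\exp(im_0e^{-\theta_0})$ by at most $C\min(1,|m(Y_{t-1})-m_0|)+Ch^{1/2}$. Hence

$$\bar U_j(\theta)=d\exp(im_0e^{-\theta_0})\frac1{nh}\sum K(v_t)v_t^j\Delta_t^r+\text{error}. \tag{8}$$

Uniformly in $\theta$, the error is at most $\{o_P(1)+p\,\omega(\bar D)\}\bar D^r$, where $\omega(0+)=0$ and $\omega$ depends only on $\varphi$ and $\xi$.

Replacing $\Delta_t$ by $P(v_t)$, where $P=\theta^*-\theta$, costs $O_P(h^\beta\bar D^{r-1})$. The resulting vector of sums is a Gram matrix applied to the coefficients of $P^r$, which has degree at most $r\ell$. By lemma 1 this matrix tends to $p$ times a positive definite matrix, and the coefficient vector has norm at least $cD^r$. So, for $D_0$ small and $M_0$ large, with probability tending to one,

$$|\bar U(\theta)|\ge cD^r\quad\text{whenever }M_0h^\beta\le D\le D_0 .$$

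Take $k=\ell+2$ in lemma 1. The probability that $|U-\bar U|\ge cD^r/2$ at some lattice point with $D\ge Mh^\beta$ is at most $C\sum(h^\beta/D)^{rk}\le C/M$, the sum being over those points. At the lattice point nearest to $\theta^*$ we have $|U|=O_P(h^{r\beta})$. Letting $M$ grow proves the lemma. ∎

By lemma 1, the search region of section 2 satisfies the hypothesis of lemma 2 with $\xi=\xi_*$. This proves theorem 1(a). ∎

### Proof of theorems 2, 3(a) and 4

Now $\beta=2$ and $h\asymp n^{-1/5}$.

**Lemma 3** *Let $\xi>0$ be any zero. Suppose that $\theta$ takes values in a nonrandom translate of $h^2\mathbb Z^2$ and that $\theta-\theta^*=O_P(h^2)$. Then*

$$\frac{U_0(\theta)}{\hat p}=e^{im_0\xi/\sigma(y)}\Big\{\xi\varphi'(\xi)(\theta_0^*-\theta_0+b_n)+\sum W_te^{i\xi\varepsilon_t}\Big\}+o_P(h^2).$$

**Proof.** Only boundedly many lattice points lie within $Mh^2$ of $\theta^*$, so we may take $\theta$ nonrandom. This is Le Cam's discretization device (van der Vaart, 1998, section 5.7).

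In (7), use $\varphi(\xi e^\Delta)=\xi\varphi'(\xi)\Delta+O(\Delta^2)$, the phase bound from lemma 2, and $\sum W_tv_t=o_P(1)$. This shows that $\bar U_0/\hat p$ gives the first term.

For the martingale part, compare $\exp\{iY_te^{-\theta(v_t)}\}$ with $e^{im_0\xi/\sigma(y)}e^{i\xi\varepsilon_t}$, which has conditional mean zero. When $|v_t|\le1$, their difference has conditional second moment at most $C\min(1,|m(Y_{t-1})-m_0|)+Ch^2$. These moments sum to $o_P(nh)$. The martingale formed from the differences is thus $o_P(\sqrt{nh})$, which gives the second term. ∎

The sum in (6) equals

$$\operatorname{Re}\sum_jc_j\exp(-i\xi_j\bar me^{-\tilde s})\,U_0(\tilde s-\log\xi_j,\tilde\theta_1)/\hat p .$$

By lemma 2, lemma 3 applies to each $U_0$ here, and each is $O_P(h^2)$. Consistency of $\bar m$ is therefore enough to cancel the phases. With (5) we obtain

$$\hat s-s(y)=b_n+\sum W_t\psi(\varepsilon_t)+o_P(h^2).$$

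Theorem 2 follows from the martingale central limit theorem and lemma 1.

For theorem 3(a), write $E\psi^2=1/J'$ and take $h^5=15z^2/(16L^2npJ')$. The Epanechnikov kernel has $\mu_2=1/5$ and $\nu_0=3/5$. So $|b_n|\le Lh^2/5+o_P(h^2)$, while $z$ asymptotic standard deviations equal $4Lh^2/5$. Their sum $Lh^2$ is below $\kappa n^{-2/5}$ when $J'$ is close enough to $J$.

For theorem 4, put $\omega_j=\xi_j/\sigma(y)$. The fourth moment bound of lemma 1 and a union bound show that, uniformly over grid points $\omega$ in a bounded interval,

$$U_0(-\log\omega,0)=pe^{i\omega m_0}\varphi(\omega\sigma(y))(1+o_P(1))+O_P(h).$$

With probability tending to one, the grid point nearest to each $\omega_j$ is therefore small. Also, every small point up to slightly beyond $\omega_k$ lies within $Ch^{1/2}$ of some $\omega_j$. Hence $\tilde\omega_j-\omega_j=O_P(h^{1/2})$, and lemma 2 applies to $\tilde\theta^j$.

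Equation (8) and discretization give $\hat d_j\xrightarrow{P}pe^{im_0\omega_j}\xi_j\varphi'(\xi_j)$. By lemma 3,

$$\hat a_j(y)=s(y)-\log\xi_j+b_n+\sum W_t\frac{e^{i\xi_j\varepsilon_t}}{\xi_j\varphi'(\xi_j)}+o_P(h^2).$$

The weighted empirical law of the $Y_t$ converges weakly in probability. So the quadratic form in step 4 tends to

$$p^{-2}E\Big[\operatorname{Re}\sum_jw_je^{i\xi_j\varepsilon_1}/\{\xi_j\varphi'(\xi_j)\}\Big]^2.$$

This form is positive definite, because the sines and cosines are linearly independent on any interval. Its constrained minimum is $1/(p^2J_k)$, and $\hat w$ converges to the minimizer. In $\hat\Delta$ the terms $\log\xi_j$ cancel. The two windows are eventually disjoint, and the martingale central limit theorem completes the proof. ∎

### Three lemmas for the lower bounds

The first lemma shows that a fixed rough mean can imitate independent noise.

**Lemma 4** *Fix $n$, a measurable $m$, bounded measurable functions $s$ and $a$, and a bounded interval $\mathcal E$. Let $G_x$, $x\in\mathcal E$, be probability laws that are piecewise uniformly continuous in total variation. Let $Q$ be the law of $Y_0,\dots,Y_n$ when, at each visit to $x\in\mathcal E$, the mean is increased by $a(x)u$ with $u$ drawn afresh from $G_x$. Then $Q$ is a total variation limit of mixtures of models (1) with means $m+au$, where $u$ is a random step function on $\mathcal E$ whose values have laws among the $G_x$.*

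**Proof.** Refine the pieces into cells of length at most $\eta$. On each cell independently, draw the value of $u$ from $G_x$, with $x$ the midpoint. The value may be drawn when the cell is first visited. The mixture can thus be coupled with $Q$ until a cell is revisited or two draws differ. The transition densities are bounded, so the first event has probability at most $Cn^2\eta$. The probability of the second also tends to zero with $\eta$. ∎

From now on a hat over a function denotes its Fourier transform, and $\|\cdot\|$ is the $L^1$ norm. We use the Carlson–Beurling inequality

$$\|\lambda\|^2\le C\|\hat\lambda\|_2\|\hat\lambda'\|_2. \tag{9}$$

Fix $A\ge1$ and $0<q<1/4$. Let $\chi$ be a Schwartz probability density with $\hat\chi$ supported in $[-A,A]$ and $\int u^2\chi\le C/A^2$. A rescaled square of a band-limited Schwartz function will do. Let $\Xi$ be smooth and even, equal to one on $[-A,A]$ and to zero outside $[-2A,2A]$. For $\eta>0$ put

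$$\rho(\xi)=\min\{1,(2-\operatorname{dist}(\xi,Z)/\eta)_+\},$$

with $\rho=0$ if $Z$ is empty. Write $f_\tau$ and $\varphi_\tau$ for the density and characteristic function of $e^\tau\varepsilon_1$.

The second lemma builds a law, close to a point mass, that can absorb a signed correction and hide a remainder.

**Lemma 5** *Let $\lambda$ and $e$ be real integrable functions, with $\hat e$ supported in $[-2A,2A]$. There is a probability density $G$, with $\hat G$ supported in $[-A,A]$ and $f*G>0$, such that*

$$\int\min(1,|u|)G\le\frac CA+2q,\qquad |G*\lambda|\le\max\Big(1,\frac{\|\lambda\|}q\Big)G,\qquad \int\frac{(G*e)^2}{f*G}\le\frac{C_A\|e\|^2}q .$$

*The constant $C_A$ depends only on $A$ and $f$.*

**Proof.** Let $w$ be the Cauchy density. Omitting a term when its function is zero, define

$$\Lambda=\min\Big(1,\frac q{\|\lambda\|}\Big)|\lambda|+q\,\frac{w*|e|}{\|e\|},\qquad G=(1-\|\Lambda\|)\,\chi*\sum_{k\ge0}\Lambda^{*k}.$$

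Then $\|\Lambda\|\le2q$ and $G=(1-\|\Lambda\|)\chi+G*\Lambda$. This gives the first two inequalities. It also gives $f*G>0$, since $\chi$ has isolated zeros.

We have $e=e*F$ for a Schwartz function $F$ depending only on $A$. Moreover $|F|\le C_Aw$ and $w\le Cf*w$. Hence

$$|G*e|\le C_A\,f*G*w*|e|\le C_A\frac{\|e\|}q\,f*G .$$

Since $\|G*e\|\le\|e\|$, the third inequality follows. ∎

**Lemma 6** *Assume C1. In both parts below, $G$ satisfies $\int\min(1,|u|)G\le C/A+2q$.*

*(a) Under C2 there are $\tau_0>0$ and $C'$, depending on $A$, $q$ and $f$, with the following property. For each $0\le\tau\le\tau_0$ there are probability densities $G^0=G$ and $G^1\le2G$ such that*

$$\int\frac{(f_\tau*G^1-f*G^0)^2}{f*G^0}\le C'\tau^{2r}.$$

*If $Z$ is empty the left side is zero. If also $E|\varepsilon_1|^3<\infty$, we can have $\int u^2G\le C/A^2$.*

*(b) Under C3, for each $J'>J$ there are a density $G$ and a bounded function $k$ with $\int kG=0$ such that the family $f_\tau*\{(1+\tau k)G\}$ is differentiable in quadratic mean at $\tau=0$, with information at most $J'$.*

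**Proof.** (a) For $\tau=0$ take $G^0=G^1=\chi$. Otherwise take $\eta=M\tau$, with $M$ large, and define

$$\hat\lambda=\Xi(1-\rho)\Big(\frac{\varphi}{\varphi_\tau}-1\Big),\qquad \hat e=\Xi\rho\,(\varphi_\tau-\varphi).$$

There are finitely many zeros in $[-3A,3A]$. Near each one, write $\varphi(\xi)=(\xi-\zeta)^j\vartheta(\xi)$, with $j\ge r$ and $\vartheta$ smooth and nonzero. Let $M\ge8A$ and let $\tau$ be small. On the support of $\Xi$, the bound $|\xi-\zeta|\ge\eta$ then implies $|e^\tau\xi-\zeta|\ge|\xi-\zeta|/2$. It follows that, near $\zeta$,

$$|\hat\lambda(\xi)|\le\frac{C\tau}{|\xi-\zeta|},\qquad |\hat\lambda'(\xi)|\le\frac{C\tau}{|\xi-\zeta|^2},$$

and both vanish for $|\xi-\zeta|<\eta$. Away from the zeros both are $O(\tau)$. The constants do not depend on $M$. By (9),

$$\|\lambda\|\le C(\tau\eta^{-1/2}\cdot\tau\eta^{-3/2})^{1/2}=C/M .$$

Fix $M$ so that this is at most $q$.

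The function $\hat e$ is supported on a set of measure $O(\eta)$, where $|\hat e|\le C\eta^r$ and $|\hat e'|\le C\eta^{r-1}$. So $\|e\|\le C\eta^r$ by (9).

Both $\lambda$ and $e$ are real, and $\hat\lambda(0)=0$. Take $G$ from lemma 5 and put $G^1=G+G*\lambda$. This is a probability density bounded by $2G$. On $[-A,A]$ we have $\varphi_\tau(1+\hat\lambda)-\varphi=\hat e$. Hence $f_\tau*G^1-f*G=G*e$, and lemma 5 gives the bound.

If $Z$ is empty, then $e=0$ and $\Lambda=|\lambda|$. With three moments, $\hat\lambda\to0$ in $C^3$ as $\tau\to0$, so $\int(1+|u|)^2|\lambda|\to0$. This weight is submultiplicative. The series defining $G$ therefore gives $\int u^2G\to\int u^2\chi$.

(b) Let $H=(g-g_V)f$. By Cauchy–Schwarz, $\int|xH|<\infty$, so $\hat H$ is Lipschitz. It vanishes on $Z$ by the definition of $g_V$. It vanishes at zero because $g$ and all elements of $V$ have mean zero. Put

$$\hat\lambda=-\Xi(1-\rho)\hat H/\varphi,\qquad \hat e=\Xi\rho\hat H .$$

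The first function is Lipschitz with compact support. So $\lambda$ is real and integrable, and $\int\lambda=0$. The second satisfies $|\hat e|\le C\eta$ and $|\hat e'|\le C$. So $\|e\|\le C\eta^{1/2}$ by (9).

Take $G$ from lemma 5, and let $k=(G*\lambda)/G$, which is bounded. Consider the pair $(u,e^\tau\varepsilon_1)$, where $u$ is independent of $\varepsilon_1$ with density $(1+\tau k)G$. Its law is differentiable in quadratic mean, with score $k(u)+g(\varepsilon_1)$. This property passes to any statistic, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988). The score of the sum is thus

$$\frac{G*(gf)+f*G*\lambda}{f*G}=\frac{G*(g_Vf)}{f*G}+\frac{G*e}{f*G}.$$

The first term on the right is a conditional expectation of $g_V(\varepsilon_1)$, so its norm is at most $\sqrt J$. The second has norm at most $(C_A/q)^{1/2}\|e\|$, which tends to zero with $\eta$. ∎

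### Proof of theorem 1(b)

Choose $\mathcal E$ so that $f>0$ on it and $3|\mathcal E|\sup f\le1/2$. All models below have $|s|\le1$, and $m=s=0$ outside $\mathcal E$. From any state, the next state lies outside $\mathcal E$ with probability at least $1/2$. The two-step transition density is therefore at least $f/2$. This gives uniform ergodicity and positivity of the stationary density on $\mathcal E$.

We construct models $(m_j,s_j)$ and sample sizes $n_j$ by induction, starting from the zero functions. The size of a change of model is the larger of $\int\min(1,|m-m'|)$ and $\|s-s'\|_\infty$. Stage $j$ makes a change of size at most $\epsilon_j$, where $\epsilon_1=1/2$.

At stage $j$, choose $A$ and $q$ so that the densities in lemma 6(a) satisfy $3|\mathcal E|\int\min(1,|u|)G^i\le\epsilon_j/100$. Divide $\mathcal E$ into $N$ blocks of length $h$. On block $l$ let $\Psi_l$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside the block and equal to one on its middle half. Put

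$$s^\omega=s_{j-1}+\delta\sum_l\omega_l\Psi_l,\qquad \omega\in\{0,1\}^N,\qquad \delta=c_jh^\beta .$$

Take $c_j$ so small that the added function has $\beta$-Hölder norm at most $2^{-j}$.

Let $\tau(x)\in[0,\delta]$ be a step function approximating $\delta\sum_l\Psi_l(x)$. Let $Q_\omega$ be the chain that moves from a point $x$ of block $l$ to

$$m_{j-1}(x)+e^{s_{j-1}(x)}\{u+e^{\omega_l\tau(x)}\varepsilon_t\}.$$

Here $u$ is drawn afresh from the density $G^{\omega_l}$ that lemma 6(a) assigns to $\tau(x)$. Outside $\mathcal E$ the chain moves to $\varepsilon_t$.

A block is visited at most $Cnh$ times in expectation. By the chain rule, changing one coordinate of $\omega$ gives a Kullback–Leibler divergence of at most $CC'nh\delta^{2r}$, and of zero if $r=\infty$. We can arrange that this is at most $1/50$ and that

$$4a_n\le\delta\le\min(\tau_0,\epsilon_j),\qquad n=n_j>n_{j-1}.$$

Indeed, for $r<\infty$ take $h\sim n^{-1/(2r\beta+1)}$, decrease $c_j$ if necessary, and take $n$ large. For $r=\infty$, fix a small $h$ first and then take $n$ large.

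By Pinsker's inequality, neighboring laws $Q_\omega$ are within $1/10$ in total variation. Apply the two-point bound on the middle half of each block and average over $\omega$. For some $\omega$,

$$\frac1{|\mathcal E|}\int_{\mathcal E}Q_\omega\{|\hat s_n(y)-s^\omega(y)|\ge\delta/2\}\,dy\ge\frac12\cdot\frac{0.9}2=0.225 .$$

The step function can be chosen so fine that replacing the log-volatility of $Q_\omega$ by $s^\omega$ costs at most $0.01$ in total variation. Lemma 4 costs a further $0.01$. By Markov's inequality, the random change of mean exceeds the size $\epsilon_j$ with probability at most $0.01$. In the square integrable case, take $A$ so large that its $L^2$ norm also exceeds $2^{-j}$ with probability at most $0.01$.

Some realization $m_j$ therefore obeys these bounds and, with $s_j=s^\omega$, has an averaged error probability of at least $0.185$.

Now choose $\epsilon_{j+1}\le\min(\epsilon_j,a_{n_j})/2$. Take it so small that any change of size $2\epsilon_{j+1}$ alters the law of $Y_0,\dots,Y_{n_j}$ by at most $0.01$ in total variation. This is possible because the marginal densities are bounded, and changes of location and scale are continuous in $L^1$.

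The sizes are summable. So $m_j$ converges almost everywhere to a finite $m$, and also in $L^2$ in the square integrable case, while $s_j$ converges to some $s$ in Hölder norm. For each $j$ we have $\|s-s_j\|_\infty\le a_{n_j}$ and $\delta/2\ge2a_{n_j}$. Under $(m,s)$, the averaged probability of an error of at least $a_{n_j}$ is therefore at least $0.175>1/6$. ∎

### Proof of theorem 3(b)

Choose constants $m_0$ and $s_0\in(-B,B)$ such that $m_0+e^{s_0}\varepsilon_1$ has density $p$ at $y$. We write the proof for $s_0=0$; in general one adds $s_0$ to the log-volatilities and multiplies the perturbations of the mean by $e^{s_0}$. Define

$$Lh^2=\kappa n^{-2/5},\qquad \tau(x)=L\{h^2-(x-y)^2\}_+,\qquad v^2=\tfrac{16}{15}\,pL^{-1/2}\kappa^{5/2}.$$

For large $n$ both $s=\tau$ and $s=-\tau$ satisfy C5(i). Since $\kappa<\kappa_*$, there is $J'>J$ with $v^2J'<z^2$. Then $\gamma'=\Phi(-v\sqrt{J'})>\gamma$, where $\Phi$ is the normal distribution function.

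Fix $j\ge5$, and take $G$ and $k$ from lemma 6(b) with $A=j$ and $q=1/j$. Let $S$ and $I_G\le J'$ be the score and information of that family. Under $Q_\pm$, when $|Y_{t-1}-y|<h$, let $Y_t-m_0$ be drawn from the member with parameter $\pm\tau_t$, where $\tau_t=\tau(Y_{t-1})$. Otherwise let it be drawn from $f$. Define $Q_0$ in the same way with parameter zero.

Under $Q_0$, the argument of lemma 1 gives $\sum\tau_t^2\xrightarrow{P}v^2$. Let $1+\zeta_t$ be the square root of the one-step likelihood ratio of $Q_\pm$ to $Q_0$. By differentiability in quadratic mean, $\zeta_t$ equals $\pm\tau_tS(Y_t-m_0)/2$ up to a term of conditional second moment $o(\tau_t^2)$, and its conditional mean is $-\tau_t^2I_G/8+o(\tau_t^2)$. Hence $\max|\zeta_t|\to0$ and $\sum\zeta_t^2\to v^2I_G/4$ in probability. Expanding $2\sum\log(1+\zeta_t)$ gives

$$\log\frac{dQ_\pm}{dQ_0}=\pm\sum\tau_tS(Y_t-m_0)-\frac{v^2I_G}2+o_P(1),$$

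where the sum tends in law to $N(0,v^2I_G)$. By the Neyman–Pearson lemma, every estimator satisfies

$$\liminf\tfrac12\{Q_+(\hat s\le0)+Q_-(\hat s\ge0)\}\ge\Phi(-v\sqrt{I_G})\ge\gamma' .$$

These are the error events in $\mathcal R_n$, because $s(y)=\pm\kappa n^{-2/5}$.

Apply lemma 4 and Markov's inequality. For all large $n$ there are a sign and a step function $u$ on the window such that the model $(m_0+u,\pm\tau)$ satisfies

$$\mathcal R_n(\hat s,\kappa)\ge\frac{\gamma+\gamma'}2,\qquad \frac1h\int\min(1,|u|)\le\frac Cj,$$

with $C$ independent of $j$. Let $j=j(n)\to\infty$ slowly. Then C5(ii) holds. So does C5(iii), since $q_t(y)$ is bounded and equals $p$ except at $O_P(nh)$ times. The sequence is admissible, and the proof is complete. ∎

### Proof of proposition 1

Both $I$ and $J$ are scale invariant, so let the support be $[-1,1]$. Since $a>1$, C3 holds. The function $\varphi$ is a multiple of $\xi^{-a-1/2}$ times the Bessel function of order $a+1/2$. Its zeros are all real and simple. On a sequence of expanding circles it satisfies $|\varphi(\xi)|\ge c|\xi|^{-a-1}e^{|\operatorname{Im}\xi|}$ (Watson, 1944, chapters 7 and 15).

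Let $H=(g-g_V)f$. Then $\hat H$ is entire, vanishes on $Z$, and is $O(e^{|\operatorname{Im}\xi|})$. So $\hat H/\varphi$ is entire with polynomial growth, and is a polynomial.

As $\tau\to\infty$, Cauchy–Schwarz gives $|\hat H(i\tau)|\le Ce^\tau\tau^{-(a+1)/2}$, while $\varphi(i\tau)\asymp e^\tau\tau^{-a-1}$. The degree is therefore at most $(a+1)/2<2$. It follows that $g-g_V$ is a linear combination of $1$ and $f'/f$. Both are orthogonal to $g$, the second by symmetry. Hence $I-J=E\,g(g-g_V)=0$. ∎
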